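# Binary segmentation for high-dimensional generalized linear models: failure of the fitted loss and optimality of the penalized loss

Claude

*Autonomous unpublished manuscript*

*Abstract:* Binary segmentation fits a sparse model to intervals that contain change points. We ask whether such a pooled model is still sparse, and whether the search needs it to be. For logistic regression with bounded, well-conditioned covariates, pooling two models of fixed sparsity can give a parameter with at least of order $n/\log p$ nonzero entries. The usual contrast, the loss of the Lasso fit, can then fail. Binary segmentation misses two changes of fixed size, simultaneously for all tuning parameters in a band of any prescribed ratio, and fast screening discards a single change in its first step. We then show that it suffices to keep the penalty in the contrast. For a bounded number of comparable changes of size $\kappa$, plain binary segmentation attains the optimal localization error $O_p(\kappa^{-2})$ once $n\kappa^2$ exceeds a constant multiple of $s\log(np)$, where $s$ is the sparsity within a segment. No refinement step and no assumption on pooled parameters is needed.

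## 1. INTRODUCTION

Regression relationships often change along a long sequence of observations. When there are many covariates, every fit is expensive, and greedy searches for the changes are attractive. Such a search makes its first decisions on intervals that contain change points, where the fitted model is wrong.

Consider independent observations $(X_i,Y_i)\in\mathbb R^p\times\mathbb R$, $i=1,\dots,n$, from the generalized linear model (GLM)

$$\mathbb E(Y_i\mid X_i)=\psi'(X_i^\top\beta^{(i)}),\qquad \beta^{(i)}=\beta^0_j\ \text{ for } i\in I_j=(\tau_{j-1},\tau_j]. \tag{1}$$

The integers $0=\tau_0<\dots<\tau_{K+1}=n$ are unknown, and each $\beta_j^0$ has at most $s$ nonzero entries. The choices $\psi(z)=z^2/2$ and $\psi(z)=\log(1+e^z)$ give linear and logistic regression.

For linear models, Leonardi & Bühlmann (2016) proved that binary segmentation with Lasso fits has localization error of order $\sqrt{n\log p}$, provided that the averaged coefficients of all adjacent blocks of segments are separated. Dynamic programming followed by a refinement step gives error of order $s\log(np)/\kappa^2$, where $\kappa$ is the smallest jump (Rinaldo et al., 2021). Xu et al. (2024) reached $O_p(\kappa^{-2})$ with another refinement, under a signal condition that requires at least $n\kappa^2\gg s^2\log^3(np)$. For GLMs, Wang et al. (2023) studied dynamic programming and binary segmentation, and introduced a fast screening approach for one change point.

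The analysis of Wang et al. (2023) rests on the *oracle* of an interval, the minimizer of its expected loss. In a linear model the oracle is a weighted average of the $\beta_j^0$, so it is sparse. The proof of their Lemma 4 uses the same identity for GLMs. However, a mixture of two logistic models is not a logistic model. This raises the question studied here: does sparsity survive pooling across a change point, and does binary segmentation depend on it? Our contributions are as follows.

- Sparsity need not survive. We construct logistic models of fixed sparsity whose oracle has at least of order $n/\log p$ nonzero entries.

- In these models, binary segmentation and fast screening are inconsistent when they compare fitted losses. One design defeats every Lasso parameter in a band of any prescribed ratio, and every stopping threshold.

- Binary segmentation is consistent when it compares penalized losses, whatever the oracles are. For comparable spacings and jumps, it has error $O_p(\kappa^{-2})$ under $n\kappa^2\ge Cs\log(np)$. In this regime the result improves on the bounds above even for linear regression.

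Several earlier papers are closely related. Bühlmann & van de Geer (2015) observed that the linear projection of a sparse nonlinear regression need not be sparse. Qian et al. (2024) showed that overfitting can ruin in-sample contrasts; the failure found here persists with held-out losses. The penalized loss was used as a criterion for a single threshold by Lee, Seo & Shin (2016), and by Lee et al. (2014) in a setting that includes logistic regression. Its role in a greedy search is suggested by the piecewise convexity of population gain curves (Londschien, Bühlmann & Kovács, 2023). Our proofs also use the sparsity argument of Bickel, Ritov & Tsybakov (2009), the small-ball method of Koltchinskii & Mendelson (2015), and a stability argument in the spirit of Bousquet & Elisseeff (2002).

Section 2 defines the contrasts and algorithms. Section 3 states the results, and Section 4 summarizes them. All proofs are in the Appendix.

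## 2. METHODOLOGY

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_0$ for the number of nonzero entries. Intervals are sets of consecutive integers in $(0,n]$, and $r(I)=|I|/n$. The loss is $\rho_i(\beta)=\psi(X_i^\top\beta)-Y_iX_i^\top\beta$. The oracle $\beta_I^*$ minimizes $\sum_{i\in I}\mathbb E\rho_i(\beta)$.

### 2.2. Estimation and Algorithms

For $\alpha\in\{1/2,1\}$, let $\hat\beta_I$ attain the minimum in

$$Q(I)=\min_\beta\Big\{\frac1n\sum_{i\in I}\rho_i(\beta)+\lambda\, r(I)^\alpha\|\beta\|_1\Big\},\qquad\text{and put}\qquad Z(I)=\frac1n\sum_{i\in I}\rho_i(\hat\beta_I). \tag{2}$$

We call $Z$ the *fitted loss* and $Q$ the *penalized loss*. They require the same computation. Leonardi & Bühlmann (2016) and Wang et al. (2023) use $Z$ with $\alpha=1/2$. We propose $Q$ with $\alpha=1$.

**Algorithm 1.** Binary segmentation with contrast $\mathcal C\in\{Z,Q\}$.

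- **Input:** The data and parameters $\lambda,\gamma,\delta$. Start with the window $(u,v]=(0,n]$.
- **Step 1:** Minimize $\mathcal C((u,t])+\mathcal C((t,v])$ over the *admissible* integers $t\in[u+\delta n,v-\delta n]$. If there are none, stop on this window.
- **Step 2:** If the minimum is less than $\mathcal C((u,v])-\gamma$, record a minimizer $\hat t$ and repeat on $(u,\hat t]$ and $(\hat t,v]$. Otherwise stop on this window.
- **Output:** The recorded points $\hat\tau_1<\dots<\hat\tau_{\hat K}$.

The fast screening approach of Wang et al. (2023) begins by computing $W_f=Z((0,fn])+Z((fn,n])$ for $f=1/4,1/2,3/4$. If $W_{1/2}$ is the smallest, it restricts all further search to $[n/4,3n/4]$.

## 3. THEORETICAL PROPERTIES

### 3.1. Basic Assumptions

Let $C_0\ge1$ be a constant.

**Assumption 1** (response). The function $\psi''$ is continuous and $0<\psi''\le C_0$. The errors $\varepsilon_i=Y_i-\psi'(X_i^\top\beta^{(i)})$ have sub-Gaussian norm at most $C_0$.

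**Assumption 2** (design). The $X_i$ are identically distributed. For every unit vector $v$, the variable $X_i^\top v$ has sub-Gaussian norm at most $C_0$ and second moment at least $1/C_0$.

**Assumption 3** (parameter space). For every $j$, we have $\|\beta^0_j\|_0\le s$, $\|\beta^0_j\|\le C_0$ and $|I_j|\ge3\delta n$, where $s\ge1$. There are $0<\kappa\le D\le2C_0$ such that $\|\beta^0_{j+1}-\beta^0_j\|\ge\kappa$ and $\|\beta^0_j-\beta^0_{j'}\|\le D$ for all $j,j'$.

Assumption 1 covers linear and logistic regression. Assumption 3 allows $K=0$. It imposes nothing on oracles or on averages of the coefficients.

### 3.2. Main Results

We first show that the fitted loss can fail. To avoid rounding, $n$ is a multiple of 36 in this theorem.

**Theorem 1.** *Fix $\Lambda\ge1$ and $\delta\in(0,1/4]$. There are positive constants $C_0,C_*,c_*$ and two fixed vectors $\theta^{(1)},\theta^{(2)}$, padded with zeros to length $p$, with the following property. Let $p\ge n$, and let $\lambda_n\to0$ satisfy $\lambda_n\ge C_*\sqrt{\log(p)/n}$. For all large $n$ there is a design satisfying Assumption 2, $\mathbb EX_i=0$ and $\|X_i\|_\infty\le2$, for which the logistic model behaves as follows.*

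*(1) Let the coefficients be $\theta^{(1)},\theta^{(2)},\theta^{(1)}$, with change points $n/4$ and $3n/4$. Then $\|\beta^*_{(0,n]}\|_0\ge c_*\lambda_n^{-2}$.*

*(2) In the same model, run Algorithm 1 with the contrast $Z$. With probability tending to one, the following holds for all $\lambda\in[\lambda_n,\Lambda\lambda_n]$ and all $\gamma\ge0$. If $\alpha=1/2$, no change point is returned. If $\alpha=1$, either none is returned or the first split lies in $(0.49n,0.51n)$.*

*(3) Let the coefficients be $\theta^{(1)},\theta^{(2)}$, with one change point $2n/9$. With probability tending to one, $W_{1/2}<\min(W_{1/4},W_{3/4})$ for both values of $\alpha$ and all $\lambda\in[\lambda_n,\Lambda\lambda_n]$. Hence fast screening discards the change point. For $\alpha=1/2$ we also have $W_{1/4}>W_{3/4}$.*

The mechanism is as follows. Most observations are fitted well only by a large linear predictor. On a mixed interval the Lasso can obtain this in two ways. It can use the active covariates and incur loss at rare points where the two regimes disagree. Alternatively, it can use many weak inactive covariates and incur penalty. The more thoroughly the interval is mixed, the more it prefers the second way, whose cost $Z$ does not record. Thoroughly mixed intervals therefore look more homogeneous than slightly mixed ones.

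These models satisfy the conditions that Wang et al. (2023) place on the loss, design, margin, compatibility and coefficients (their Assumptions A–E). Their tuning conditions (Assumption F) hold for $\gamma=\lambda_n$ and large $C_*$, and their Assumption G serves only the de-biased estimator. Thus the change point conclusions of their Theorems 2 and 3 need a further condition.

The phenomenon does not occur for the centred Gaussian designs in their simulations. There, the conditional mean of $X^\top\beta$ given the active covariates is linear, so Jensen's inequality keeps the oracle on the active set.

We next show that the penalized loss needs no such condition. Put $\omega=\delta\kappa/D$.

**Theorem 2.** *Suppose Assumptions 1–3 hold. There are $c_0,C_1>0$, depending only on $C_0$ and $\psi$, with the following property. Let $\eta=c_0\omega^{13}$, and run Algorithm 1 with the contrast $Q$, with $\alpha=1$, and with*

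$$\frac1\eta\sqrt{\frac{\log(np)}n}\le\lambda\le\frac{\eta D}{\sqrt s},\qquad \frac{s\lambda^2}{c_0}\le\gamma\le c_0\delta^2\kappa^2. \tag{3}$$

*For every $L\in[1,n\lambda^2]$, with probability at least $1-C_1/n-C_1\omega^{-14}/L$,*

*(1) $\hat K=K$;*

*(2) $|\hat\tau_j-\tau_j|\le L/\kappa^2$ for all $j$;*

*(3) the Lasso fit on the $j$th estimated segment is within Euclidean distance $C_1\lambda\sqrt s$ of $\beta_j^0$, for all $j$.*

Suppose that $\omega$ is bounded below, while $s$ and $p$ may grow and $\kappa$ may vanish. Then (3) can be met as soon as $n\kappa^2\ge Cs\log(np)$. Since $n\lambda^2\to\infty$, we obtain

$$\max_j|\hat\tau_j-\tau_j|=O_p(\kappa^{-2}).$$

This order is optimal in logistic and Gaussian linear models. Indeed, moving a change of size $\kappa$ by $h$ places gives Kullback–Leibler divergence $O(h\kappa^2)$, and the two-point lower bound applies.

For $\delta\le1/12$, $\gamma=\lambda_n$ and large $C_*$, Theorem 2 covers the model in Theorem 1(2). With $\alpha=1$, the same data and the same Lasso fits then give an inconsistent segmentation through $Z$ and a rate-optimal one through $Q$.

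Theorem 2 also allows $K$ to grow as a small power of $n\kappa^2/\{s\log(np)\}$. We have not optimized the powers of $\omega$. For very unbalanced spacings in linear models, the conditions of Xu et al. (2024) can be weaker than ours. They also treat dependent data and derive limit laws.

## 4. SUMMARY

Outside the linear model, an interval that contains a change point may have a dense best approximation. The fitted Lasso loss can then favour mixed intervals, and greedy searches based on it are inconsistent. Retaining the penalty repairs binary segmentation at no computational cost and gives the optimal localization rate in one stage.

The example in Theorem 1 is a worst case with large constants, and we make no claim about how often the failure occurs in practice. We have not analysed fast screening with the penalized loss, or tuning parameters chosen separately on each interval.

## APPENDIX

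### Notation

**The design for Theorem 1.** The construction has an integer parameter $N$ and small parameters $\vartheta,\sigma>0$, none depending on $n$. Put $z_*=40\Lambda$ and $z_g=gz_*/N$. For $g=1,\dots,N$, let

$$w_g=z_g^2-z_{g-1}^2,\qquad m_g=\frac{\vartheta w_g}{Nz_g}.$$

We always take $\vartheta w_g\le1$ and $\sigma\le1/4$.

Draw a group $\iota$ uniformly from $\{1,\dots,N\}$. Given $\iota=g$, draw a type $T\in\{0,1,2\}$, where types 1 and 2 each have probability $\sigma\vartheta w_g$. Let $S$ and the $\xi_{gl}$ be independent random signs. The covariates are of three kinds.

- There are $N$ active pairs $U_g$. If $\iota\ne g$, then $U_g=0$. If $\iota=g$, then $U_g$ equals $S(\sigma,\sigma)$, $S(1,0)$ or $S(0,1)$ according as $T=0,1,2$.
- For each $g$ there are $q=\lceil(\sigma\lambda_n)^{-2}\rceil$ covariates
$$V_{gl}=\xi_{gl}+(\lambda_n/m_g)\,S\,\mathbf 1\{\iota=g,\,T=0\}.$$
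- The remaining covariates are independent random signs. There is room for all of these, since $q=O(n/\log n)$ and $p\ge n$.

On every pair $U_g$, the vector $\theta^{(1)}$ equals $\sigma^{-2}(2,-1)$ and $\theta^{(2)}$ equals $\sigma^{-2}(-1,2)$. Both vanish elsewhere.

Clearly $\mathbb EX=0$, and $\|X\|_\infty\le2$ for large $n$. Split a vector $v$ into its active part $v_U$ and the rest $v'$. Then $X^\top v$ is the sum of three terms: $U^\top v_U$, a term bounded by $C\|v'\|$, and an independent Rademacher sum of variance $\|v'\|^2$. Types 1 and 2 give $\mathbb E(U^\top v_U)^2\ge c\|v_U\|^2$. Hence Assumption 2 holds with a constant that depends only on $\Lambda,N,\vartheta,\sigma$.

For an interval $I$, let $nr_1$ and $nr_2$ count its indices with coefficients $\theta^{(1)}$ and $\theta^{(2)}$. Put $r=r_1+r_2$ and $y=\min(r_1,r_2)$. Write the penalty in (2) as $x\lambda_n\|\beta\|_1$, and let $\bar Q$ be the value of $Q$ when each $\rho_i$ is replaced by $\mathbb E\rho_i$. Define

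$$Q_0(x,y)=\int_0^{z_*}\min(y,x/z)\,2z\,dz,\qquad Z_0=Q_0-x\,\partial_xQ_0 .$$

If $x\le z_*y$, then $Q_0=2z_*x-x^2/y$ and $Z_0=x^2/y$. Otherwise $Q_0=Z_0=z_*^2y$.

**Conventions for Theorem 2.** In Lemmas 2–6 and the proof of Theorem 2, the assumptions of that theorem are in force. The constants $c,C$ depend only on $C_0$ and $\psi$, and $c_0$ is chosen last. Note that $\omega\le\delta\le1/3$. Put

$$\ell=\log(np),\qquad M=\lfloor\eta n/\ell\rfloor,\qquad \Delta=\eta nD^2,\qquad h_0=L/D^2 .$$

By (3),

$$\ell\le\eta^2n\lambda^2,\qquad \lambda\sqrt s\le\eta D,\qquad h_0\le n\lambda^2/D^2\le\eta^2n,\qquad M\ell\le c_0\delta n. \tag{A1}$$

For small $c_0$, both $s$ and any fixed multiple of $\lambda^{-2}$ are at most $M/4$. Define

$$\mathcal L_J(\beta)=\sum_{i\in J}\{\rho_i(\beta)-\rho_i(\beta^{(i)})\},\qquad F_J(\beta)=\mathcal L_J(\beta)+\lambda\sum_{i\in J}(\|\beta\|_1-\|\beta^{(i)}\|_1).$$

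Let $\bar F_J$ be the function $\beta\mapsto\mathbb EF_J(\beta)$, and put $R_j=\bar F_{\{i\}}$ for $i\in I_j$. The quantity $P(J)=\min F_J$ differs from $nQ(J)$ by a term that is additive in $J$. Thus Algorithm 1 maximizes the gain

$$G(t)=P((u,v])-P((u,t])-P((t,v])$$

and splits if the maximum exceeds $n\gamma$.

### Useful Lemmas

Lemma 1 computes the contrast in the constructed model. Lemmas 2–4 control the Lasso on mixed intervals without reference to an oracle. Lemma 5 measures the benefit of moving a fit towards a true coefficient vector. Lemma 6 controls the observations near a change point.

**Lemma 1.** *Given $\upsilon>0$, one can choose $N,\vartheta,\sigma$, and then $C_*$, so that the following holds with $A=\vartheta\log(1/\vartheta)/N$. Suppose each $\beta^{(i)}$ is $\theta^{(1)}$ or $\theta^{(2)}$. With probability tending to one, for all $I$ with $r\ge\delta$, all $x\in[\delta,\Lambda]$ and all Lasso solutions,*

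$$|\bar Q/A-Q_0(x,y)|\le\upsilon,\qquad |Z/A-Z_0(x,y)|\le\upsilon .$$

*Proof.* We first approximate $\bar Q$ and $Q$ uniformly over $x\in[\delta/2,2\Lambda]$.

Let $\phi(z)=\log(1+e^{-z})$ and $\tilde Y=S(2Y-1)$, so that the loss is $\phi(\tilde Y\,SX^\top\beta)$. For $T=0,1,2$, the label $\tilde Y$ equals $+,+,-$ under $\theta^{(1)}$ and $+,-,+$ under $\theta^{(2)}$, except with conditional probability at most $e^{-1/\sigma}$.

For a vector $\beta$, let $(b_{g1},b_{g2})$ be the coefficients of $U_g$. Let $e_g$ be $\lambda_n/m_g$ times the sum of the coefficients of the $V_{gl}$. The penalty on the latter coefficients is at least $xm_g|e_g|$. Average over the independent signs other than $S$ by Jensen's inequality, and drop the exceptional labels. The population objective is then at least $(1-e^{-1/\sigma})N^{-1}\sum_g\Psi_g$, where

$$\begin{aligned}\Psi_g={}&r(1-2\sigma\vartheta w_g)\,\phi(\sigma b_{g1}+\sigma b_{g2}+e_g)+\vartheta w_g(x/z_g)|e_g|\\&+\sigma\vartheta w_g\{r_1\phi(b_{g1})+r_2\phi(-b_{g1})+r_2\phi(b_{g2})+r_1\phi(-b_{g2})\}.\end{aligned}$$

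Put $a_g=\vartheta w_g\min(y,x/z_g)/r\le1/2$. For $a\le1/2$, the infimum of $\phi(\zeta)+a\zeta_+$ is the binary entropy $\mathcal H(a)$, attained at $\zeta=\log\{(1-a)/a\}$ when $a>0$. Since $\phi(-b)\ge b_+$, we get

$$\Psi_g\ge r(1-2\sigma)\mathcal H(a_g).$$

For the reverse bound, let $\zeta_g=\min[\log\{(1-a_g)/a_g\},\sigma^{-1/2}]$. Then $\phi(\zeta_g)+a_g\zeta_g\le\mathcal H(a_g)+\phi(\sigma^{-1/2})$. According to which of $r_2$, $r_1$, $x/z_g$ is smallest, set $\sigma b_{g1}$, $\sigma b_{g2}$ or $e_g$ equal to $\zeta_g$, and set the other two to zero. In the third case, give each $V_{gl}$ the coefficient $m_g\zeta_g/(q\lambda_n)$. There are four further errors.

- The bound $\phi(-b)\le b_++\log2$ costs $O(\sigma)$.
- The Rademacher part of the predictor has standard deviation $O(\sigma^{1/2})$, and $\phi$ is 1-Lipschitz.
- Exceptional labels cost $O(e^{-1/\sigma}\sigma^{-3/2})$.
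- The penalty on the active coefficients tends to zero with $\lambda_n$.

Hence, for fixed $N$ and $\vartheta$,

$$\bar Q=\frac rN\sum_g\mathcal H(a_g)+O(\sigma^{1/2})+o(1). \tag{A2}$$

For bounded $a\ge0$ we have $\mathcal H(\vartheta a)=a\vartheta\log(1/\vartheta)+O(\vartheta)$ uniformly. So the main term of (A2), divided by $A$, tends uniformly to $\sum_gw_g\min(y,x/z_g)$ as $\vartheta\to0$. Because $\min(y,x/z)$ is monotone in $z$ and at most $1/2$, this sum is within $z_*^2/N$ of $Q_0$. Choosing $N$, then $\vartheta$, then $\sigma$, we can make $\bar Q/A-Q_0$ uniformly as small as we wish for large $n$.

Comparison with $\beta=0$ places all empirical and population minimizers in the ball $\|\beta\|_1\le2/(\delta\lambda_n)$. Apply symmetrization, contraction and the bounded differences inequality, with a union bound over intervals. With probability tending to one, uniformly over this ball and over $I$,

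$$\Big|\frac1n\sum_{i\in I}\{\rho_i(\beta)-\mathbb E\rho_i(\beta)\}\Big|\le\frac{C}{\delta\lambda_n}\sqrt{\frac{\log p}n}\le\frac C{\delta C_*}, \tag{A3}$$

where $C$ is absolute. For large $C_*$, the difference $Q/A-Q_0$ is therefore also as small as we wish.

Finally, regard $Q$ as a function of $x$. Every minimizer $\hat\beta$ at $x\in[\delta,\Lambda]$ satisfies, for $0<h\le\delta/2$,

$$\frac{Q(x+h)-Q(x)}h\le\lambda_n\|\hat\beta\|_1\le\frac{Q(x)-Q(x-h)}h .$$

The derivative $\partial_xQ_0=2(z_*-x/y)_+$, read as zero at $y=0$, is uniformly continuous on $[\delta/2,2\Lambda]\times[0,1/2]$. Take $h$ small, and take the accuracy above much smaller than $h$. Then $\lambda_n\|\hat\beta\|_1/A$ is uniformly close to $\partial_xQ_0$. Since $Z=Q-x\lambda_n\|\hat\beta\|_1$, the lemma follows. ∎

By (A3), Lemma 1 also holds when $Z$ is replaced by the expected loss of the fit on fresh data. This is the sense in which the failure persists with held-out losses.

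**Lemma 2.** *With probability at least $1-C/n$, the following hold for all intervals $J$.*

*(a) $\|\sum_{i\in J}X_i\varepsilon_i\|_\infty\le C\sqrt{n\ell}\le C\eta\lambda n$.*

*(b) $\sum_{i\in J}(X_i^\top d)^2\le C(|J|+\ell\|d\|_0)\|d\|^2$ for all $d$.*

*(c) If $|J|\ge\delta n/3$, $\|\beta\|_0\le M$, $\|d\|_0\le M$ and $\|\beta\|\le C'$, then $d^\top\nabla^2\mathcal L_J(\beta)d\ge c'|J|\|d\|^2$. Here $c'>0$ depends only on $C'$, $C_0$ and $\psi$.*

*Proof.* Part (a) is Bernstein's inequality with a union bound. Part (b) follows in the same way, using a $1/2$-net of the unit sphere on each support.

For (c), the Paley–Zygmund inequality gives $\mathbb P(|X^\top d|\ge c\|d\|)\ge2c$. On a fixed support of size at most $M$, these events form a class of VC dimension $O(M)$. By the VC inequality and a union bound over supports and intervals, their frequencies are within $C\sqrt{M\ell/|J|}\le C\sqrt{c_0}$ of their probabilities. Thus at least $c|J|$ indices satisfy $|X_i^\top d|\ge c\|d\|$.

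By (b), all but $c|J|/2$ indices satisfy $|X_i^\top\beta|\le CC'$. On that range $\psi''$ is bounded below, which gives (c). ∎

**Lemma 3.** *There are constants $C_2,C_3\ge1$ such that, on the event of Lemma 2, the following holds with $k=\lceil C_3D^2/\lambda^2\rceil$. For $|I|\ge\delta n$, minimizers of $F_I$ exist, and all of them lie in*

$$\mathcal K=\{\beta:\|\beta\|_0\le k,\ \|\beta-\beta_1^0\|\le C_2D\}.$$

*Proof.* Write $\mathcal L_I(\beta)=\mathcal B_I(\beta)-\sum_{i\in I}\varepsilon_iX_i^\top(\beta-\beta^{(i)})$. Here $\mathcal B_I\ge0$ is the sum of the Bregman divergences of $\psi$ between $X_i^\top\beta$ and $X_i^\top\beta^{(i)}$. By Lemma 2(a), $\|\sum_IX_i\varepsilon_i\|_\infty\le\lambda|I|/2$, so $F_I$ is coercive.

The interval $I$ meets at most $3|I|/(\delta n)$ segments, and $s\ell\le\delta n$. Hence Lemma 2(b) gives $\mathcal B_I(\beta_1^0)\le C|I|D^2$. Compare a minimizer $\hat\beta$ with $\beta_1^0$, and put $d=\hat\beta-\beta_1^0$. Then

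$$\frac{\mathcal B_I(\hat\beta)}{|I|}\le CD^2+\lambda\Big(\frac{\|d\|_1}2+\|\beta^0_1\|_1-\|\hat\beta\|_1\Big)\le CD^2+2\eta D\min(\|d\|,C_0). \tag{A4}$$

Let $\nu_i=\psi'(X_i^\top\hat\beta)-\psi'(X_i^\top\beta^{(i)})$. Since $0\le\psi''\le C_0$, we have $\sum_I\nu_i^2\le2C_0\mathcal B_I(\hat\beta)$. The optimality conditions give $|\sum_IX_{il}\nu_i|\ge\lambda|I|/2$ at each nonzero coordinate $l$ of $\hat\beta$. Apply Lemma 2(b) to $\min(\|\hat\beta\|_0,M)$ of these coordinates to obtain

$$\min(\|\hat\beta\|_0,M)\le\frac{C\,\mathcal B_I(\hat\beta)}{\lambda^2|I|}. \tag{A5}$$

By (A4), the right side is at most $C/\lambda^2$. Therefore $\|\hat\beta\|_0\le M/4$.

The pieces $J=I\cap I_j$ of length at least $\delta n/3$ cover at least a third of $I$. On such a piece, $\mathcal B_J$ and its gradient vanish at $\beta_j^0$. Lemma 2(c) and convexity give

$$\mathcal B_J(\hat\beta)\ge c|J|\min(\|\hat\beta-\beta_j^0\|^2,\|\hat\beta-\beta_j^0\|).$$

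If $\|d\|\ge2D$, the left side of (A4) is therefore at least $c\min(\|d\|^2,\|d\|)$. As $D\le2C_0$, it follows that $\|d\|\le C_2D$. Now (A4) gives $\mathcal B_I(\hat\beta)\le C|I|D^2$, and (A5) gives $\|\hat\beta\|_0\le k$. ∎

We record that

$$s\le k\le M/4,\qquad\lambda\sqrt k\le CD,\qquad k\ell\le C\eta^2nD^2 .$$

Let $\mathcal K'$ be defined as $\mathcal K$, with $2k$ and $3C_2$ in place of $k$ and $C_2$. An interval $B$ is *almost in $I_j$* if $|B\setminus I_j|\le\eta n$.

**Lemma 4.** *For $\beta,\beta'\in\mathcal K'$ and every $j$,*

$$R_j(\beta)\ge c\|\beta-\beta_j^0\|^2-C\eta D^2,\qquad|R_j(\beta)-R_j(\beta')|\le CD\|\beta-\beta'\|. \tag{A6}$$

*With probability at least $1-C/n$, we have $|F_J-\bar F_J|\le C\Delta$ on $\mathcal K'$ for all intervals $J$. In particular, if $B$ is almost in $I_j$, then*

$$\big|F_B(\beta)-|B|R_j(\beta)\big|\le C\Delta\qquad\text{for all }\beta\in\mathcal K'. \tag{A7}$$

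*Proof.* The argument for Lemma 2(c), with probabilities in place of frequencies, bounds the Hessian of $\mathbb E\rho_i$ below on bounded sets. Also $\|\beta\|_1-\|\beta_j^0\|_1\ge-\sqrt s\|\beta-\beta_j^0\|$. This gives the first inequality in (A6). The second follows from $\|\nabla\mathbb E\rho_i(\beta)\|\le C\|\beta-\beta^{(i)}\|$ and $\lambda\sqrt k\le CD$.

For fixed $\beta\in\mathcal K'$, the summands of $\mathcal L_J(\beta)$ have sub-exponential norm at most $CD$. Take a $(D/n)$-net of $\mathcal K'$ on each support. The logarithm of the total number of net points is at most $Ck\ell$. Bernstein's inequality bounds the deviations at all net points, for all $J$, by $CD\sqrt{nk\ell}\le C\Delta$.

By Lemma 2(a), Lemma 2(b) and (A6), both $F_J$ and $\bar F_J$ are $Cn$-Lipschitz within each support in $\mathcal K'$. Passing from the net to $\mathcal K'$ therefore adds at most $CD\le C\Delta$. Finally, (A7) follows because $R_j(\beta_j^0)=0$, so that $|R_j|\le CD^2$ on $\mathcal K'$ for every $j$. ∎

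**Lemma 5.** *Work on the events of Lemmas 2 and 4. Let $J$ be an interval, possibly empty. Let $B$ be almost in $I_j$, with $|B|\ge\delta n$. For each $\beta\in\mathcal K$ there are $\beta_+,\beta_-$ such that*

$$F_J(\beta_+)+F_J(\beta_-)+F_B(\beta_+)\le2F_J(\beta)+F_B(\beta)-c\delta^2nR_j(\beta)+C\Delta .$$

*Proof.* If $R_j(\beta)\le0$, take $\beta_\pm=\beta$. Otherwise let $d=\beta_j^0-\beta$ and $\beta_\pm=\beta\pm\mu d$, with $\mu\in(0,1)$.

Off the support of $\beta_j^0$ we have $\beta_\pm=(1\mp\mu)\beta$, so these coordinates contribute nothing to the second difference of the $\ell_1$ norm. Thus

$$\|\beta_+\|_1+\|\beta_-\|_1-2\|\beta\|_1\le2\sqrt s\,\|d\|,$$

however many nonzero entries $\beta$ has. By Lemma 2(b) and (A6),

$$F_J(\beta_+)+F_J(\beta_-)-2F_J(\beta)\le Cn\mu^2\|d\|^2+C\Delta\le Cn\mu^2R_j(\beta)+C\Delta .$$

Convexity and (A7) give

$$F_B(\beta_+)-F_B(\beta)\le\mu\{F_B(\beta_j^0)-F_B(\beta)\}\le-\mu\delta nR_j(\beta)+C\Delta .$$

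Add the two inequalities and take $\mu$ to be a small multiple of $\delta$. ∎

Let $H\in\{1,2,4,\dots\}$ satisfy $h_0\le H\le\delta n$, and let $0\le j<j'\le K+1$. The associated *reference fit* is the Lasso on $(\tau_j+H,\tau_{j'}-H]$, an interval of length at least $\delta n$. It is selected measurably from the data in that interval, and is set to zero if no minimizer exists. Its *margins* are $(\tau_j-H,\tau_j+H]$ and $(\tau_{j'}-H,\tau_{j'}+H]$, intersected with $(0,n]$. A reference fit is independent of the observations in its margins.

**Lemma 6.** *With probability at least $1-C/n-Cc_0^{-2}\omega^{-14}/L$, the following holds for every reference fit $\beta'\in\mathcal K$ and every interval $J$ inside one of its margins. With $\Gamma=HD+\sqrt{kH\ell}$,*

$$|F_J(\beta')-\bar F_J(\beta')|\le c_0\omega^6HD^2,\qquad|\nabla\mathcal L_J(\beta')^\top d|\le C\Gamma\|d\|\quad\text{whenever }\|d\|_0\le2k .$$

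*Proof.* Condition on $\beta'\in\mathcal K$. The summands of $F_J(\beta')$ are independent, with variances at most $CD^2$. By Kolmogorov's maximal inequality, the first bound fails for some $J$ with probability at most $C/(c_0^2\omega^{12}HD^2)$.

Next, $\nabla\mathcal L_J(\beta')=\sum_JX_i\zeta_i$, where $\zeta_i=\psi'(X_i^\top\beta')-Y_i$. The $\zeta_i$ have bounded sub-Gaussian norms, and $\|\mathbb EX_i\zeta_i\|\le CD$. There are two cases.

- If $H\ge\ell$, Bernstein's inequality bounds every coordinate of every centred sum by $C\sqrt{H\ell}$, except with probability $n^{-5}$. The second bound follows from $\|d\|_1\le\sqrt{2k}\|d\|$.
- If $H<\ell$, Chebyshev's inequality gives $\sum\zeta_i^2\le CH$ over the margins, except with probability $C/H\le C/(HD^2)$. The second bound follows from the Cauchy–Schwarz inequality on the event of Lemma 2(b).

There are at most $\omega^{-2}$ pairs $(j,j')$, and $\sum_H1/(HD^2)\le2/L$. A union bound completes the proof. ∎

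### Proof of Theorem 1

Apply Lemma 1 with $\upsilon=\delta^2/10$.

For (1), take $I=(0,n]$, so that $y=1/2$. The risk of the oracle is at most the value of $\bar Q$ at $x=1/2$. Using the oracle as a candidate at $x=1$ gives

$$\lambda_n\|\beta_I^*\|_1\ge\bar Q|_{x=1}-\bar Q|_{x=1/2}\ge A(z_*-3/2-2\upsilon)\ge A .$$

The conditional probabilities of $Y$ are bounded away from 0 and 1. Hence the risk of any $\beta$ is at least $c\,\mathbb E|X^\top\beta|$, which is at least $c'\|\beta\|$ by Assumption 2. The risk at zero is $\log2$, so $\|\beta_I^*\|\le C$. Part (1) now follows from $\|\beta\|_0\ge\|\beta\|_1^2/\|\beta\|^2$.

For (2) and (3), write $\lambda=\nu\lambda_n$ with $\nu\in[1,\Lambda]$. Then $x=\nu r^\alpha\in[\delta,\Lambda]$. We always have $Z_0\ge0$, and $Z_0=0$ if $y=0$. Moreover,

$$Z_0=\nu^2r^{2\alpha}/y\qquad\text{if }y\ge1/40 .$$

In (2), the unsplit window has $Z_0=2\nu^2$. By symmetry it suffices to consider splits at $fn$ with $f\in[\delta,1/2]$. The right part has $y=\max(1/2-f,1/4)$, and the left part has $y=(f-1/4)_+$. For $\alpha=1$, the sum of the two values of $Z_0/\nu^2$ is at least

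$$\begin{cases}(1-f)^2/(1/2-f)\ \ge\ 2+2\delta^2,& \delta\le f\le0.25,\\ 4(1-f)^2\ \ge\ 2.1,&0.25\le f\le0.275,\\ 4(1-f)^2+f^2/(f-1/4)\ \ge\ 4(1-f)^2+1,&0.275\le f\le0.5.\end{cases}$$

The last expression exceeds $2.04$ for $f\le0.49$. For $\alpha=1/2$, the first two bounds remain valid because $r\ge r^2$. In the third range the sum is then at least 4, since each part has $r/y\ge2$. All these margins over 2 exceed $3\upsilon$. So every such split increases the fitted loss, and (2) follows.

In (3), the right parts have $y=0$. The left parts have $(r,y)=(1/4,1/36)$, $(1/2,2/9)$ and $(3/4,2/9)$. Hence $(W_{1/4},W_{1/2},W_{3/4})/(A\nu^2)$ is within $2\upsilon$, coordinatewise, of $(9,\,9/4,\,27/8)$ if $\alpha=1/2$, and of $(9/4,\,9/8,\,81/32)$ if $\alpha=1$. This proves (3). ∎

### Proof of Theorem 2

Work on the events of Lemmas 2, 4 and 6. Call a window $(u,v]$ *good* if $|u-\tau_{j_1}|\le h_0$ and $|v-\tau_{j_2}|\le h_0$ for some $j_1<j_2$. Its *interior* change points are the $\tau_j$ with $j_1<j<j_2$. All of them are admissible.

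We show that a good window without interior change points is not split, and that any other good window is split within $h_0$ of an interior change point. The initial window is good, and $h_0\le L/\kappa^2$. Parts (1) and (2) then follow by induction.

**Step 1: no interior change point.** Put $j=j_2$, and let $J\subset(u,v]$ be an interval with $|J|\ge\delta n$. At most $2h_0$ of its indices lie outside $I_j$. By the Cauchy–Schwarz inequality, Lemma 2(b) and (A1), they contribute at most

$$CD\sqrt{(h_0+\ell)(h_0+s\ell)}\le CD\sqrt s\,(h_0+\ell)\le C\eta\lambda n$$

to each coordinate of $\nabla\mathcal L_J(\beta_j^0)$. Together with Lemma 2(a), this gives $\|\nabla\mathcal L_J(\beta_j^0)\|_\infty\le\lambda|J|$. For $d=\hat\beta_J-\beta_j^0$, Lemmas 2(c) and 3 yield

$$0\le F_J(\beta_j^0)-P(J)\le|J|\,(2\lambda\sqrt s\|d\|-c\|d\|^2)\le C|J|s\lambda^2 . \tag{A8}$$

Since $P((u,v])\le F_{(u,v]}(\beta_j^0)$, every gain is at most $Cns\lambda^2\le n\gamma$. The window is not split. Taking $J=(u,v]$ in (A8) gives $\|d\|\le C\lambda\sqrt s$, which proves part (3).

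**Step 2: detection.** From now on the window has an interior change point. The interior change points cut it into blocks of length at least $\delta n$, each almost in one segment. Let $\beta=\hat\beta_{(u,v]}$. One of the first two blocks, say $B=(t',t'']$, almost in $I_j$, has $\|\beta-\beta_j^0\|\ge\kappa/2$. By (A6), $R_j(\beta)\ge c\kappa^2$.

Set $G(u)=G(v)=0$. For $t\in\{t',t''\}$ and any $\beta'$, we have $G(t)\ge F_{(u,t]}(\beta)-F_{(u,t]}(\beta')$. Apply Lemma 5 with $J=(u,t']$, using $\beta_-$ at $t'$ and $\beta_+$ at $t''$. This gives $G(t')+G(t'')\ge c\delta^2n\kappa^2-C\Delta$. Hence any maximizer $\hat t$ satisfies

$$G(\hat t)\ge c\,\omega^2nD^2>n\gamma, \tag{A9}$$

and the window is split.

**Step 3: preliminary localization.** Let $\tau$ be the interior change point nearest to $\hat t$. Assume $\tau<\hat t$; the case $\tau>\hat t$ is its mirror image. Write $\tau=\tau_{j-1}$, so that $E=(\tau,\hat t]\subset I_j$. Let $a$ and $b$ be the fits on $(u,\hat t]$ and $(\hat t,v]$. We claim that

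$$R_j(a)-R_j(b)\ge c\,\omega^6D^2 . \tag{A10}$$

Using $a$ as a candidate on the whole window gives

$$G(\hat t)\le F_{(\hat t,v]}(a)-F_{(\hat t,v]}(b). \tag{A11}$$

If $j=j_2$, then $(\hat t,v]$ is almost in $I_j$, and (A10) follows from (A7), (A9) and (A11).

If $j<j_2$, then $\tau_j$ is admissible and $B=(\hat t,\tau_j]$ has length at least $\delta n$. Apply Lemma 5 to $a$, with $J=(u,\hat t]$. The split at $\hat t$ is at least as good as the split at $\tau_j$ with the vectors $a_+$ and $b$, so

$$F_J(a)+F_B(b)\le F_J(a_+)+F_B(a_+).$$

Also $F_J(a)\le F_J(a_-)$. Adding these inequalities, and using Lemma 5 and (A7), we get

$$|B|\{R_j(a)-R_j(b)\}\ge c\delta^2nR_j(a)-C\Delta . \tag{A12}$$

By (A6), this implies $R_j(b)\le R_j(a)+C\eta D^2/\delta$.

On the other hand, Lemma 4 bounds the right side of (A11) by $CnD\|a-b\|+C\Delta$. So (A9) gives $\|a-b\|\ge c\omega^2D$, and (A6) gives $R_j(a)+R_j(b)\ge c\omega^4D^2$. Therefore $R_j(a)\ge c\omega^4D^2$. Substituting in (A12) and using $\delta\ge\omega$ proves (A10).

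The split at $\hat t$ is also at least as good as the split at $\tau$ with the same two vectors. Hence

$$F_E(a)\le F_E(b). \tag{A13}$$

With (A7) and (A10), this shows that $h=|E|\le Cc_0\omega^7n$.

**Step 4: final localization.** Suppose that $h>h_0$. Let $H$ be the power of two in $[h,2h)$, so that $h_0\le H\le Cc_0\omega^7n\le\delta n$. Let $a'$ and $b'$ be the reference fits on $(\tau_{j_1}+H,\tau-H]$ and $(\tau+H,\tau_{j_2}-H]$. The interval $E$ lies in a margin of each.

Let $(\beta,\beta')$ be either $(a,a')$ or $(b,b')$. Put $d=\beta-\beta'$, and let $I'$ be the interval on which $\beta'$ is fitted. For an interval $J$ in a margin of $\beta'$, we have $\lambda|J|\|d\|_1\le CHD\|d\|$. Taylor's formula, Lemma 2(b) and Lemma 6 therefore give

$$-C\Gamma\|d\|\le F_J(\beta)-F_J(\beta')\le C\Gamma\|d\|+C\delta n\|d\|^2 . \tag{A14}$$

The vector $\beta$ minimizes $F_{I'}+F_{J_1}+F_{J_2}$ for two such intervals $J_1,J_2$, while $\beta'$ minimizes $F_{I'}$. By Lemma 2(c) and (A14),

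$$c\delta n\|d\|^2\le F_{I'}(\beta)-F_{I'}(\beta')\le C\Gamma\|d\|,$$

so $\|d\|\le C\Gamma/(\delta n)$. By (A14) and (A6), both $|F_E(\beta)-F_E(\beta')|$ and $h|R_j(\beta)-R_j(\beta')|$ are then at most

$$\frac{C\Gamma^2}{\delta n}\le\frac{CHD^2}{\delta}\Big(\frac Hn+\eta^2\Big)\le Cc_0\omega^6HD^2 .$$

Lemma 6 also gives $|F_E(\beta')-hR_j(\beta')|\le c_0\omega^6HD^2$. Combining these bounds for $a$ and $b$ with (A10),

$$F_E(a)-F_E(b)\ge c\,\omega^6hD^2-Cc_0\omega^6HD^2>0$$

when $c_0$ is small. This contradicts (A13). Hence $|\hat t-\tau|\le h_0$, which completes the proof. ∎
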